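\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\dd{\mathsf{d}}
\def\div{\operatorname{div}}
\def\curl{\operatorname{curl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Interior Saturation of Constrained Gaussian Processes]{Interior Saturation of Divergence- or Rotation-free Mat\'ern Gaussian Processes on Smooth Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
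We study how fast the predictive mean of a divergence- or rotation-free Gaussian process converges to a smooth vector field, given exact data. The domain is bounded, smooth and convex in dimension two or three, and the kernel is of Mat\'ern type with integer Sobolev order $\tau\ge2$. We raise the known $L_2$ order $\tau$ to $\tau+1/2$. For arbitrary data sites this is best possible, even for polynomial fields and on a ball in the interior. On rectangular grids with spacings $(h/n,\ldots,h/n,h)$ the interior order is at least $\tau+1$, and it is exactly $\tau+1$ for every sufficiently large fixed integer $n$. In contrast, the unconstrained Mat\'ern kernel achieves the interior order $2\tau$ for all data sites.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian processes with matrix-valued covariance kernels are widely used to reconstruct velocity fields and magnetic fields from point measurements. With the kernels going back to Narcowich and Ward \cite{NW}, the predictive mean $m_N$ is exactly divergence-free or exactly rotation-free. Its error has been analysed by Le Gia, Sloan and Wendland \cite{LSW}, building on work of Fuselier \cite{Fus}. Suppose that the kernel has Sobolev order $\tau$, that the field $v$ has smoothness $\beta\ge\tau$, and that exact data are given at sites $X\subseteq\cD$ with fill distance $h_{X,\cD}$. Then \cite[Theorem 4.5]{LSW} gives
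\begin{equation}\label{known}
\|v-m_N\|_{L_2(\cD)^d}=O(h_{X,\cD}^{\tau}).
\end{equation}
Smoothness beyond $\tau$ brings no gain in this estimate.

For scalar kernels it does bring a gain. The order doubles for functions satisfying certain hidden boundary conditions \cite{Sch,KSW}; see \cite{Wen} for inverse and saturation theorems. Without such conditions, Johnson \cite{Joh} showed that surface splines have the exact $L_2$ order $\tau+1/2$ on smooth domains. This loss is confined to the boundary, and the order $2\tau$ survives on compact subsets of the domain \cite{Mat,Bej}. For constrained kernels, Sun, Dong and Ling \cite{SDL} have recently extended the direct estimates to fractional smoothness and proved inverse theorems. We know of no earlier result for these kernels that goes beyond the order $\tau$ for general smooth fields on a bounded domain, or that treats the interior error.

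Our aim is to find out how far (\ref{known}) can be improved for smooth fields. We work on bounded, smooth, convex domains in $\R^2$ or $\R^3$, with Mat\'ern kernels of integer order $\tau\ge2$. The following results hold for both constraints.
\begin{enumerate}
\item The order in (\ref{known}) improves to $\tau+1/2$ if $\beta\ge\tau+1$ (Theorem \ref{thm:upper}).
\item For arbitrary data sites, nothing more is gained in the interior. On any interior ball, the order $\tau+1/2$ is attained by a polynomial field and suitable sites (Theorem \ref{thm:lower}).
\item On the quasi-uniform grids $\cD\cap h(n^{-1}\Z^{d-1}\times\Z)$, with $n\in\N$ fixed, the interior order for smooth fields is at least $\tau+1$ (Theorem \ref{thm:gridupper}). If $n$ is large enough, it is exactly $\tau+1$ (Theorem \ref{thm:gridlower}).
\end{enumerate}
The lower bounds are the main contribution. They show that the constraint spreads the boundary error through the whole domain. For example, take $d=3$ and the kernel derived from the Mat\'ern-$5/2$ function, so that $\tau=3$. The interior orders above are $3.5$ and $4$. Ignoring the constraint and using a scalar kernel of the same Sobolev order gives the order $6$.

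The reason is that the error is a constrained field which vanishes at the data sites. It behaves like a flow through a porous medium whose obstacles are the sites, and the boundary layer drives this flow.

Several of our tools are borrowed. The half order comes from the regularity of the minimal extension, as in \cite{Joh}, and we obtain this regularity by a variational argument of the kind used by Savar\'e \cite{Sav}. On grids we use oscillating test fields, as in Tartar's derivation of Darcy's law \cite{Tar}; see \cite{She} for boundary layers in that problem. The univariate spline in Section \ref{sec:spline} is a Hermite version of Schoenberg's semi-cardinal splines \cite{Scho}.

\section{Gaussian Processes and Constrained Interpolation}

We first fix the setting and collect known facts. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The dimension is $d=2$ or $3$, and $\tau\ge2$ is an integer. The set $\cD\subseteq\R^d$ is open, bounded and convex, with $C^\infty$ boundary. The covariance kernel is $K(x,\tilde x)=(\cQ\Phi)(x-\tilde x)$, where $\widehat\Phi(\omega)=(2\pi)^{-d/2}(1+|\omega|^2)^{-\tau-1}$ and
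\[
\cQ=-\Delta I+\nabla\nabla^{\rm T}\ \text{ (divergence-free case)}\quad\text{or}\quad
\cQ=-\nabla\nabla^{\rm T}\ \text{ (rotation-free case)}.
\]
\end{assumption}

We call a field \emph{admissible} if it is divergence-free or rotation-free, according to the case. The symbol of $\cQ$ is $|\omega|^2P(\omega)$, where $P(\omega)$ is the orthogonal projection onto $\omega^\perp$ or onto $\R\omega$, respectively.

We write $\|\cdot\|_{j,\cG}$ for the $H^j$ norm over $\cG$, and omit $\cG$ if $\cG=\R^d$. An \emph{interior ball} is an open ball whose closure lies in $\cD$. Constants may depend on $d$, $\tau$ and $\cD$. Further dependencies are stated or shown as subscripts. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

\subsection{Potentials and the Sampling Inequality}

Let $\dd=\nabla$ in the rotation-free case. In the divergence-free case, let $\dd=\nabla^\perp$ for $d=2$ and $\dd=\curl$ for $d=3$. By \cite{CM}, on a bounded convex domain $\cG$ there is one linear map $z\mapsto u$ such that all admissible $z$ satisfy
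\begin{equation}\label{potential}
z=\dd u,\qquad \|u\|_{j+1,\cG}\le C_{j,\cG}\|z\|_{j,\cG},\quad j\in\Z .
\end{equation}
Applying Stein's extension operator and a cutoff to $u$ gives an extension operator $\cE$. It maps admissible fields on $\cD$ to admissible fields supported in a fixed ball, and it is bounded in $H^j$ for all $j\in\N_0$. Approximating $u$ by polynomials shows that the admissible polynomial fields are dense among the admissible fields in $H^j(\cD)^d$.

Recall that $h_{X,\cG}=\sup_{x\in\cG}\operatorname{dist}(x,X\cap\cG)$. If $z\in H^\tau(\cG)^d$ vanishes on $X\cap\cG$ and $h_{X,\cG}$ is small enough, then the sampling inequality (\cite{ALT}, \cite[Theorem 3.13]{LSW}) states
\begin{equation}\label{sampling}
\|z\|_{j,\cG}\le C_{\cG}\,h_{X,\cG}^{\tau-j}\|z\|_{\tau,\cG},\qquad 0\le j\le\tau.
\end{equation}
By scaling, the constants in (\ref{potential}) and (\ref{sampling}) are uniform over dilates of $\cG$ by factors in a compact subset of $(0,\infty)$.

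\subsection{The Predictive Mean as a Projection}

Let $X\subseteq\cD$ be finite, and let $I_X$ denote interpolation on $X$ with the kernel $K$. For exact data and prior mean $m$, the predictive mean is $m_N=m+I_X(v-m)$ \cite[Theorem 3.10]{LSW}. The error depends only on $v-m$, so we take $m=0$.

By \cite[Proposition 3.16]{LSW}, the reproducing kernel Hilbert space $\cH$ of $K$ consists of the admissible fields in $H^\tau(\R^d)^d$ that have finite norm with respect to
\[
\langle w,z\rangle=\int_{\R^d}\mu(\omega)\,\widehat w(\omega)\cdot\overline{\widehat z(\omega)}\,d\omega,\qquad
\mu(\omega)=\frac{(1+|\omega|^2)^{\tau+1}}{|\omega|^2}.
\]
Clearly $\|z\|_\tau\le C\|z\|_\cH$.

Now let $z\in H^\tau(\R^d)^d$ be admissible and supported in a fixed ball. Then $\widehat z$ is smooth and $\widehat z=P\widehat z$, which forces $\widehat z(0)=0$. Hence $|\widehat z(\omega)|\le C|\omega|\,\|z\|_0$, and so
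\begin{equation}\label{compact}
\|z\|_\cH\le C\|z\|_\tau,\qquad \int\frac{\mu\,|\widehat z|^2}{1+|\omega|^2}\,d\omega\le C\|z\|_{\tau-1}^2 .
\end{equation}
Since $0\le\mu-|\omega|^{2\tau}\le C\mu/(1+|\omega|^2)$, such a field also satisfies
\begin{equation}\label{leading}
\Big|\langle w,z\rangle-\int\nabla^\tau w:\nabla^\tau z\,dx\Big|\le C\|w\|_\cH\|z\|_{\tau-1},\qquad w\in\cH.
\end{equation}
Finally, if $\Psi\in H^{\tau+2}(\R^d)^d$, then $\cQ\Psi\in\cH$ and
\begin{equation}\label{Qidentity}
\langle\cQ\Psi,w\rangle=\big((1-\Delta)^{\tau+1}\Psi,\,w\big),\qquad w\in\cH,
\end{equation}
where $(\cdot,\cdot)$ is the pairing of $H^{-\tau}$ and $H^\tau$.

Let $\cN$ be the space of fields in $\cH$ that vanish on $\cD$. An admissible $v\in H^\tau(\cD)^d$ has a unique extension $V\in\cH$ orthogonal to $\cN$, its \emph{minimal extension}. Let $Z_X$ be the space of fields in $\cH$ that vanish on $X$. The field
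\[
E:=V-I_Xv
\]
equals $v-m_N$ on $\cD$. It is the orthogonal projection of $V$ onto $Z_X$, so
\begin{equation}\label{galerkin}
E\in Z_X,\qquad\langle V-E,z\rangle=0\quad\text{for all }z\in Z_X .
\end{equation}

\subsection{The Unconstrained Case}

For comparison we record the Mat\'ern version of the local estimates in \cite{Mat,Bej}.

\begin{proposition}\label{prop:scalar}
Let $J_X$ denote interpolation with the scalar kernel whose Fourier transform is a multiple of $(1+|\omega|^2)^{-\tau}$. Let $\cB$ be an interior ball. If $h=h_{X,\cD}$ is small enough, then $\|u-J_Xu\|_{0,\cB}\le C_\cB h^{2\tau}\|u\|_{2\tau,\cD}$ for all $u\in H^{2\tau}(\cD)$.
\end{proposition}

\begin{proof}
Let $\|u\|_{2\tau,\cD}=1$ and $w=u-J_Xu$, so that $\|w\|_{\tau,\cD}\le C$. Let $\eta$ be a cutoff that equals one on $\cB$ and is supported in a larger interior ball $\cB'$. As $\eta^2w$ vanishes on $X$,
\[
((1-\Delta)^\tau w,\eta^2w)=((1-\Delta)^\tau u,\eta^2w)\le Ch^\tau\|\eta w\|_\tau .
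\]
The left-hand side differs from $((1-\Delta)^\tau(\eta w),\eta w)$ by at most $C_\eta\|w\|_{\tau,\cB'}\|w\|_{\tau-1,\cB'}\le C_\eta h\|w\|^2_{\tau,\cB'}$. Hence $\|w\|_{\tau,\cB}\le C_\eta(h^\tau+h^{1/2}\|w\|_{\tau,\cB'})$. Use this $2\tau$ times on nested balls and apply (\ref{sampling}).
\end{proof}

This proof fails for constrained kernels, because $\eta^2E$ is not admissible in general.

\section{Boundary Layers and Darcy's Law}

In this section we prepare three tools: the regularity of the minimal extension, a duality formula on grids, and a univariate spline that describes the boundary layer.

\subsection{The Minimal Extension}

\begin{lemma}\label{lem:besov}
Let $v\in H^{\tau+1}(\cD)^d$ be admissible. For $0<t\le1$ and all admissible $z\in H^\tau(\R^d)^d$ supported in a fixed ball,
\[
|\langle V,z\rangle|\le C\|v\|_{\tau+1,\cD}\big(t^{1/2}\|z\|_\tau+t^{-1/2}\|z\|_{\tau-1}\big).
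\]
\end{lemma}

\begin{proof}
We may assume that $\|v\|_{\tau+1,\cD}=1$ and that $\cD$ contains the closed ball of radius $r_0$ about the origin. Let $\tilde v=\cE v$. Then $w=\tilde v-V$ is the orthogonal projection of $\tilde v$ onto $\cN$.

For $|\xi|\le r_0t$ define $T=T_\xi$ by $Tz(x)=z((x+\xi)/(1+t))$. By convexity, $T\cN\subseteq\cN$. Since $\mu(\omega/(1+t))=(1+O(t))\mu(\omega)$ uniformly in $\omega$,
\[
|\langle Tz_1,Tz_2\rangle-\langle z_1,z_2\rangle|\le Ct\|z_1\|_\cH\|z_2\|_\cH .
\]
Also $\|T\tilde v-\tilde v\|_\cH\le Ct$ by (\ref{compact}). As $Tw-w\in\cN$, we get
\[
\langle w,Tw-w\rangle=\langle\tilde v,Tw-w\rangle
=\langle\tilde v-T\tilde v,Tw\rangle+\langle T\tilde v,Tw\rangle-\langle\tilde v,w\rangle=O(t).
\]
Therefore
\[
\|Tw-w\|_\cH^2=\|Tw\|_\cH^2-\|w\|_\cH^2-2\langle w,Tw-w\rangle\le Ct,
\]
and hence $\|T_\xi V-V\|_\cH^2\le Ct$.

We have $T_\xi V=(T_0V)(\cdot+\xi)$, and translations are isometries of $\cH$. Thus $\|V(\cdot+\xi)-V\|^2_\cH\le Ct$. Averaging over $|\xi|\le r_0t$ on the Fourier side gives
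\[
\int\min\{1,t^2(1+|\omega|^2)\}\,\mu\,|\widehat V|^2\,d\omega\le Ct .
\]
The reciprocal of the minimum is at most $1+t^{-2}(1+|\omega|^2)^{-1}$. The claim now follows from the Cauchy--Schwarz inequality and (\ref{compact}).
\end{proof}

\begin{proposition}\label{prop:energy}
If $v\in H^{\tau+1}(\cD)^d$ is admissible and $h_{X,\cD}$ is small enough, then $\|E\|_\cH\le Ch_{X,\cD}^{1/2}\|v\|_{\tau+1,\cD}$.
\end{proposition}

\begin{proof}
Let $z=\cE(E|\cD)$. Then $\|z\|_\tau\le C\|E\|_\cH$, and $\|z\|_{\tau-1}\le Ch_{X,\cD}\|E\|_\cH$ by (\ref{sampling}). Since $z-E\in\cN$, we have $\|E\|_\cH^2=\langle V,E\rangle=\langle V,z\rangle$. Apply Lemma \ref{lem:besov} with $t=h_{X,\cD}$.
\end{proof}

The fields in our lower bounds come from the next lemma.

\begin{lemma}\label{lem:layer}
Let $Lz=\sum_{|\alpha|=\tau-1}\int_{\partial\cD}c_\alpha\cdot\partial^\alpha z\,dS$ with $c_\alpha\in C^\infty(\partial\cD)^d$. There is an admissible $v\in C^\infty(\overline\cD)^d$ whose minimal extension satisfies $\langle V,z\rangle=Lz$ for all $z\in\cH$.
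\end{lemma}

\begin{proof}
By the trace theorem, $L$ is bounded on $\cH$ and vanishes on $\cN$. Its Riesz representer $V$ is therefore the minimal extension of $v=V|\cD$. By the reproducing property, $v$ is a sum of derivatives of the single layer potentials $\Phi*(c_\alpha\,dS)$. Here $\Phi$ is a fundamental solution of the elliptic operator $(1-\Delta)^{\tau+1}$. Such potentials of smooth densities on a smooth boundary are smooth up to the boundary from either side \cite[Section 18.2]{Hor}.
\end{proof}

\subsection{Connection to Darcy's Law}\label{sec:darcy}

Write $x=(x',y)\in\R^{d-1}\times\R$. For $n\in\N$ and $h>0$ let
\begin{equation}\label{grid}
\Lambda=n^{-1}\Z^{d-1}\times\Z,\qquad X_h=\cD\cap h\Lambda .
\end{equation}
The fill distance of $X_h$ is at most $Ch$, and distinct points are at least $h/n$ apart. In this subsection $X=X_h$ and $h$ is small.

By a \emph{cube} we mean a closed cube of side $3h$ with centre in $h\Z^d$. We use the scaled norm
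\[
[z]_\cG^2=\sum_{j=0}^\tau h^{2j}\|\nabla^jz\|_{0,\cG}^2 .
\]
The union $\cD_h$ of the cubes that meet $\cD$ lies in a dilate of $\cD$ by a factor $1+Ch$. Applying (\ref{sampling}) on this dilate gives, uniformly in $n$,
\begin{equation}\label{scaled}
[E]_{\cD_h}\le Ch^\tau\|E\|_\cH .
\end{equation}

With sums running over the nonzero $\omega\in2\pi(n\Z^{d-1}\times\Z)$, define a function $\gamma$ and a positive definite matrix $A$ by
\[
\gamma(x)=\sum|\omega|^{-2\tau-2}(e^{i\omega\cdot x}-1),\qquad A^{-1}=\sum|\omega|^{-2\tau}P(\omega).
\]
The function $\gamma$ is $\Lambda$-periodic and of class $C^2$. It is bounded in $H^{\tau+2}(\R^d/\Z^d)$ uniformly in $n$. Moreover,
\begin{equation}\label{gamma}
\gamma=0,\ \ \nabla\gamma=0,\ \ \cQ\gamma=A^{-1}\ \text{ on }\Lambda,\qquad
(-\Delta)^{\tau+1}\gamma=n^{1-d}\sum_{x\in\Lambda}\delta_x-1 .
\end{equation}
Let $\kappa^{-1}=\sum_{j\ne0}(2\pi j)^{-2\tau}$. In the sum for $A^{-1}$, the vertical frequencies contribute $\kappa^{-1}P(e_d)$ and the others $O(n^{1-2\tau})$. By the symmetries of the lattice,
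\begin{equation}\label{Amatrix}
A^{-1}=\alpha_0P(e_d)+\alpha_1(I-P(e_d)),\qquad 0<\alpha_0-\kappa^{-1},\ \alpha_1\le Cn^{1-2\tau}.
\end{equation}

The \emph{Darcy field} of $f\in C_c^\infty(\cD)^d$ is the admissible field $U$ with
\begin{equation}\label{darcy}
\int_\cD AU\cdot z\,dx=\int_\cD f\cdot z\,dx\qquad\text{for all admissible }z\in L_2(\cD)^d .
\end{equation}
Let $\nu$ be the outer unit normal of $\cD$. In the divergence-free case, $U=A^{-1}(f+\nabla p)$, where $p$ solves the Dirichlet problem $\div U=0$, $p|\partial\cD=0$. In the rotation-free case, $U=\nabla u$, where $\div(A\nabla u-f)=0$ in $\cD$ and $\nu\cdot A\nabla u=0$ on $\partial\cD$. Elliptic regularity gives $\|U\|_{j,\cD}\le C_{j,n}\|f\|_j$ for all $j\in\N_0$.

On $\partial\cD$, the field $AU$ is normal in the first case and tangential in the second. We call the normal component of a field (first case), or its tangential part (second case), its \emph{free trace}. The boundary values of a Darcy field are then pointwise linear functions of its free trace. The next lemma is a Runge-type approximation result.

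\begin{lemma}\label{lem:runge}
Let $\cB$ be an interior ball and let $U_0\in C^\infty(\overline\cD)^d$ be admissible. The free trace of $U_0$ is a uniform limit of free traces of Darcy fields with $f\in C_c^\infty(\cB)^d$.
\end{lemma}

\begin{proof}
We use the Hahn--Banach theorem in $C^\infty(\partial\cD)$. The homogeneous elliptic equations below can be solved for distributional boundary data, with continuous dependence on the data \cite[Chapter 2, Section 7]{LM}. So Green's formula extends to such data.

In the divergence-free case, let the distribution $\lambda$ annihilate all traces $\nu\cdot U$. Let $\div(A^{-1}\nabla w)=0$ with $w|\partial\cD=\lambda$. Then $0=\lambda(\nu\cdot U)=\int f\cdot A^{-1}\nabla w\,dx$ for all $f$. Thus $\nabla w=0$ on $\cB$, and by analyticity $w$ is constant. Hence $\lambda$ is constant and annihilates $\nu\cdot U_0$.

In the rotation-free case, let $\lambda$ annihilate the constants and all traces $u|\partial\cD$. Let $\div(A\nabla w)=0$ with $\nu\cdot A\nabla w=\lambda$. Then $0=\lambda(u)=\int f\cdot\nabla w\,dx$, so $w$ is constant and $\lambda=0$.
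\end{proof}

Let $y_0$ be the minimum of $y$ on $\overline\cD$. For some $\delta_0>0$, the \emph{cap} $\partial\cD\cap\{y\le y_0+\delta_0\}$ lies in the graph $y=g(x')$ of a smooth convex function. Fix $\sigma\in C^\infty(\R^d)$ such that $\cD=\{\sigma>0\}$, $\nabla\sigma\neq0$ on $\partial\cD$, and $\sigma=y-g(x')$ near the cap. For $M\ge1$ put
\[
\zeta=\chi\big(\sigma/(Mh)\big).
\]
Within $\cD$, the function $1-\zeta$ is supported in a boundary layer of thickness $O(Mh)$.

\begin{lemma}\label{lem:bumps}
Let $q=h/n$, and let $c_x\in\R^d$ be given for $x\in X_h$. There is a smooth admissible $\phi$ with $\phi(x)=c_x$ on $X_h$, supported within distance $q/2$ of the points with $c_x\ne0$, such that
\[
\|\phi\|_j\le Cq^{d/2-j}\Big(\sum|c_x|^2\Big)^{1/2},\qquad0\le j\le\tau.
\]
If $c_x=0$ wherever $\zeta(x)=1$, and $v\in H^{\tau+1}(\cD)^d$ is admissible, then
\[
h^{2\tau}|\langle\phi,V-E\rangle|\le C_M\,n^\tau h^{\tau+1}\|v\|_{\tau+1,\cD}\max|c_x| .
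\]
\end{lemma}

\begin{proof}
Applying $\dd$ to cut-off linear potentials gives admissible fields supported in $\{|x|<1/2\}$ with the values $e_1,\ldots,e_d$ at the origin. Scale them by $q$ and add their translates, which have disjoint supports. This proves the first claim.

In the second claim there are at most $CMh/q^d$ nonzero values, so $\|\phi\|_j\le C_Mh^{1/2}q^{-j}\max|c_x|$. Now use Lemma \ref{lem:besov} with $t=h$, and Proposition \ref{prop:energy}.
\end{proof}

The next result expresses an interior average of the error by terms from the boundary layer. From now on, $\ell=3\tau+4$.

\begin{proposition}\label{prop:duality}
Let $v\in H^{2\tau+2}(\cD)^d$ be admissible, and let $U$ be the Darcy field of $f\in C_c^\infty(\cD)^d$. Let $\phi\in\cH$ satisfy $\phi=(1-\zeta)U$ on $X_h$. Then, for $h\le h_0(M)$,
\begin{multline*}
\Big|\int_\cD f\cdot E\,dx-\int_\cD(1-\zeta)AU\cdot E\,dx+h^{2\tau}\langle\phi,V-E\rangle\Big|\\
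\le\big(CM^{-1/2}\|AU\|_{L_\infty(\partial\cD)}+C_{n,M}h^{1/2}\|f\|_\ell\big)\,h^{\tau+1}\|v\|_{2\tau+2,\cD}.
\end{multline*}
\end{proposition}

\begin{proof}
Let $\|v\|_{2\tau+2,\cD}=1$. Put $F=\zeta AU$ and $\Psi=h^2\gamma(\cdot/h)F$. Both have compact support in $\cD$. By (\ref{gamma}), $\cQ\Psi=\zeta U$ on $X_h$. Hence $\cE U-\cQ\Psi-\phi\in Z_{X_h}$, and (\ref{galerkin}) gives
\[
\langle\phi,V-E\rangle-\langle\cQ\Psi,E\rangle=\langle\cE U,V-E\rangle-\langle\cQ\Psi,V\rangle .
\]
By (\ref{Qidentity}), $\langle\cQ\Psi,V\rangle=\int\Psi\cdot(1-\Delta)^{\tau+1}v\,dx$. So the right-hand side is bounded by $C_n\|f\|_\ell$. Since $h^{2\tau}\le h^{\tau+3/2}$, and in view of (\ref{darcy}), it remains to bound
\begin{equation}\label{residual}
h^{2\tau}\langle\cQ\Psi,E\rangle+\int F\cdot E\,dx .
\end{equation}

We use (\ref{Qidentity}) and expand $(1-\Delta)^{\tau+1}\Psi$ by the product rule. The terms in which $2\tau+2$ derivatives fall on $\gamma$ cancel the integral in (\ref{residual}), by (\ref{gamma}) and because $E=0$ on $X_h$. The other terms are constant multiples of
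\[
h^{2\tau+2-|\alpha|}\big((\partial^\alpha\gamma)(\cdot/h),\,\partial^\beta F\cdot E\big),\qquad 2\tau+2-|\alpha|\ge\max\{1,|\beta|\}.
\]
Here $\partial^\alpha\gamma$ is bounded in $H^{-\tau}(\R^d/\Z^d)$, uniformly in $n$. We insert a partition of unity subordinate to the cubes $Q$ and rescale. This bounds (\ref{residual}) by
\[
C\sum_Qh^{d/2}F_Q[E]_Q,\qquad
F_Q=h\|F\|_{L_\infty(Q)}+\sum_{j=1}^{3\tau+2}h^j\|\nabla^jF\|_{L_\infty(Q)} .
\]
Only $O(h^{-d})$ cubes contribute, and they lie in $\cD_h$. On those where $\zeta$ is constant, $F_Q\le C_nh\|f\|_\ell$. On the remaining $O(Mh^{1-d})$ cubes,
\[
F_Q\le CM^{-1}\|AU\|_{L_\infty(\partial\cD)}+C_{n,M}h\|f\|_\ell .
\]
The Cauchy--Schwarz inequality, (\ref{scaled}) and Proposition \ref{prop:energy} finish the proof.
\end{proof}

\subsection{A Semi-Cardinal Hermite Spline}\label{sec:spline}

For large $n$ the grid resembles a stack of parallel hyperplanes. The relevant profile deep inside the stack is
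\[
R_\infty(t)=\kappa\sum_{j\ne0}\frac{\sin2\pi jt}{(2\pi j)^{2\tau+1}} .
\]
It satisfies $R_\infty(k)=0$ and $R_\infty'(k)=1$ for $k\in\Z$, and $(-1)^\tau R_\infty^{(2\tau+1)}=\kappa(\sum_k\delta_k-1)$. We need the corresponding profile at the end of the stack.

\begin{lemma}\label{lem:spline}
There is a function $R\in C^{2\tau-1}(\R)$ with the following properties.
\begin{enumerate}
\item It is a polynomial of degree at most $\tau$ on $(-\infty,0]$, and of degree at most $2\tau+1$ on $[k,k+1]$ for $k\in\N_0$.
\item $R(k)=0$ and $R'(k)=1$ for $k\in\N_0$.
\item $R-R_\infty$ and its piecewise derivatives decay exponentially as $t\to\infty$.
\item $R^{(\tau)}(0)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the space of all $w\in H^{\tau+1}(0,\infty)$ with $w=w'=0$ on $\N_0$. By Poincar\'e's inequality, $\|w^{(\tau+1)}\|_{L_2}$ is an equivalent norm on $\mathcal Y$. For $w\in\mathcal Y$ of bounded support, the integral $\int_0^\infty R_\infty^{(\tau+1)}w^{(\tau+1)}dt$ is zero if $w$ vanishes near $0$. So it does not change when $w$ is replaced by $(1-\chi)w$, and it defines a bounded functional. Hence there is a $Y\in\mathcal Y$ with
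\[
\int_0^\infty(R_\infty+Y)^{(\tau+1)}w^{(\tau+1)}dt=0
\]
for all $w\in\mathcal Y$ of bounded support. Let $R=R_\infty+Y$ on $[0,\infty)$, continued to the left by its Taylor polynomial of degree $\tau$. Then $R^{(2\tau+2)}$ is a combination of the $\delta_k$ and $\delta_k'$ with $k\in\N_0$. This gives the smoothness, (1) and (2).

On $[k,k+1]$, the polynomial $Y$ is determined by the vector $(Y^{(j)}(k))_{0\le j<2\tau}$ and its double zero at $k+1$. These vectors therefore form an orbit of a fixed matrix. They tend to zero because $Y\in L_2$, so they do so exponentially. This is (3).

For (4), choose $t_0\in(0,1/2)$ so small that $R_\infty^{(i)}$ has the sign $(-1)^{\lfloor i/2\rfloor}$ on $(0,t_0]$ for $0\le i\le2\tau$. For $i<2\tau$ this can be read from the series at $t=0$. For $i=2\tau$ we have $R_\infty^{(2\tau)}(t)=(-1)^\tau\kappa(1/2-t)$ on $(0,1)$. By (3), for a large integer $l$ and $T=l+t_0$, the numbers $R^{(i)}(T)$ have the same signs, and $R^{(2\tau)}$ has constant sign on $(l,T]$.

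Let $n_i$ be the largest number of non-integer points of $(0,T]$ at which $R^{(i)}$ takes nonzero values of alternating sign. The last point can always be taken to be $T$. By (2), $n_0\ge2l+1$.

Let $i<2\tau$. Somewhere between two consecutive such points, $R^{(i+1)}$ takes the sign that $R^{(i)}$ has at the right one. If $R^{(i)}(0)=0$, the same holds between $0$ and the first point. If $i$ is odd, $T$ can be appended to the points so obtained. Thus
\[
n_{i+1}\ge n_i-1+\mathbf 1_{\{i\text{ odd}\}}+\mathbf 1_{\{R^{(i)}(0)=0\}} .
\]
Suppose that $R^{(\tau)}(0)=0$. Then $R^{(i)}(0)=0$ for $i=0$ and for $\tau\le i<2\tau$, and so
\[
n_{2\tau}\ge(2l+1)-2\tau+\tau+(\tau+1)=2l+2 .
\]
But $R^{(2\tau)}$ is linear on each of $(0,1),\ldots,(l-1,l)$ and has constant sign on $(l,T]$. Hence $n_{2\tau}\le2l+1$, a contradiction.
\end{proof}

By (1) and (3), $(-1)^\tau R^{(2\tau+1)}=\sum_{k\ge0}(\lambda_k\delta_k-\kappa_k\mathbf 1_{(k,k+1)})$, where the $\lambda_k$ are bounded and $\sum_{k\ge0}|\kappa_k-\kappa|<\infty$. So every $w\in H^\tau_{\rm loc}(\R)$ that vanishes for large $t$ satisfies
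\begin{equation}\label{parts}
\int_\R R^{(\tau+1)}w^{(\tau)}dt=\sum_{k\ge0}\Big(\lambda_kw(k)-\kappa_k\int_k^{k+1}w\,dt\Big).
\end{equation}

\section{Error Analysis}

We now prove the upper and lower bounds, first for arbitrary sites and then for grids. Recall that Assumption \ref{ass} holds, that the data are exact and that the prior mean is zero.

\subsection{The Predictive Mean for Arbitrary Data Sites}

\begin{theorem}[Upper Bound for Arbitrary Sites]\label{thm:upper}
There are $C,h_0>0$ such that, for all admissible $v\in H^{\tau+1}(\cD)^d$ and all finite $X\subseteq\cD$ with $h_{X,\cD}\le h_0$,
\[
\|v-m_N\|_{j,\cD}\le Ch_{X,\cD}^{\tau+1/2-j}\|v\|_{\tau+1,\cD},\qquad j=0,\ldots,\tau .
\]
\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:energy} with (\ref{sampling}).
\end{proof}

\begin{remark}
Using \cite[Theorem 3.13]{LSW} in place of (\ref{sampling}), the same half order is gained in all the $W_q^s$ estimates of \cite[Theorem 4.5(1)]{LSW}, under our assumptions and for $\beta\ge\tau+1$.
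\end{remark}

To show that Theorem \ref{thm:upper} cannot be improved, we leave free of data a thin channel that follows the boundary and then enters the interior.

\begin{theorem}[Lower Bound for Arbitrary Sites]\label{thm:lower}
For every interior ball $\cB$ there are an admissible polynomial field $v$ and $c,h_0>0$ with the following property. For each $h\in(0,h_0]$ there is a finite set $X\subseteq\cD$ with $h_{X,\cD}\le h$ and
\[
\|v-m_N\|_{j,\cB}\ge ch^{\tau+1/2-j},\qquad j=0,\ldots,\tau .
\]
\end{theorem}

\begin{proof}
Constants may depend on $\cB$. By Theorem \ref{thm:upper} and the density of polynomials, it suffices to find a field $v\in C^\infty(\overline\cD)^d$. It also suffices to achieve $h_{X,\cD}\le Ch$.

\emph{Step 1: The channel and the field.} The boundary of $\cD$ is a radial graph about the centre of $\cB$. By lowering this graph smoothly in some directions, we obtain a hypersurface $\Sigma\subseteq\overline\cD$, diffeomorphic to a sphere, that meets $\cB$ and contains a nonempty open part $\Gamma$ of $\partial\cD$. Let $\Sigma_0\subseteq\Sigma\cap\cB$ be a closed disc or arc.

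Near $\Sigma$ we use normal coordinates $(\xi,r)$, where $\xi\in\Sigma$ and $r$ is the signed distance, positive inside. Functions on $\Sigma$ are extended independently of $r$.

Put $W=\dd r$ in the rotation-free case and in the case $d=2$. In the divergence-free case with $d=3$, remove an interior point of $\Sigma_0$ from $\Sigma$ and map the rest conformally onto $\R^2$. Modifying the two coordinates inside $\Sigma_0$ gives $p_1,p_2\in C^\infty(\Sigma)$. With the right orientation, $W:=\nabla r\times\nabla p_1$ equals $\nabla p_2$ on $\Sigma\setminus\Sigma_0$. In all cases $W\ne0$ on $\Gamma$, and the product of $W$ with any function of $r$ is admissible.

Choose a nonzero $\vartheta\in C_c^\infty(\Gamma)$ with $\vartheta\ge0$. Let $v$ be the field of Lemma \ref{lem:layer} for
\[
Lz=\int_\Sigma\vartheta\,W\cdot\partial_r^{\tau-1}z\,dS .
\]
For a constant $M\ge1$ to be chosen, let
\[
\cF=\cD\setminus\{-2Mh<r<2h,\ r\ne h\}.
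\]
Let $Z_\cF$ be the space of fields in $\cH$ that vanish on $\cF$. In this proof, $E$ denotes the orthogonal projection of $V$ onto $Z_\cF$.

Take increasing finite sets $X\subseteq\cF$ whose union is dense in $\cF$. The spaces $Z_X$ decrease to $Z_\cF$, so $V-I_Xv\to E$ in $\cH$. Eventually $h_{X,\cD}\le(2M+3)h$. It is therefore enough to bound $\|E\|_{j,\cB}$ from below.

Since $E$ vanishes for $r\ge2h$, integration along the normals gives $|LE|\le Ch^{1/2}\|E\|_\cH$. As $\|E\|^2_\cH=LE$, we obtain, with $C$ independent of $M$,
\begin{equation}\label{channelenergy}
\|E\|_\cH\le Ch^{1/2}.
\end{equation}

\emph{Step 2: The boundary drives a flux.} Define $\varphi\in H^\tau_{\rm loc}(\R)$ by $\varphi=0$ on $[2,\infty)$ and
\[
\varphi^{(\tau)}(t)=\Big((t-1)^\tau-\frac{2\tau-1}{2\tau}(t-1)^{\tau-1}\Big)\mathbf 1_{(1,2)}(t).
\]
Then $\int_1^2(t-1)^{\tau-1}\varphi^{(\tau)}dt=0$, which means $\varphi(1)=0$. Also
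\[
\varphi^{(\tau-1)}(0)=-\int_1^2\varphi^{(\tau)}dt=\frac{\tau-1}{2\tau^2(\tau+1)}>0 .
\]
If $w\in H^\tau_{\rm loc}(\R)$ vanishes at $1$ and on $[2,\infty)$, integration by parts gives
\begin{equation}\label{channelparts}
\int\varphi^{(\tau)}w^{(\tau)}dt=(-1)^\tau\tau!\int_1^2w\,dt .
\end{equation}
Let $\varphi_M(t)=(1-\chi(-t/M))\varphi(t)$. On $(-\infty,1]$ the function $\varphi$ is a polynomial of degree $\tau-1$, so $\|\varphi_M^{(\tau)}-\varphi^{(\tau)}\|_{L_2}\le CM^{-1/2}$.

The field $\phi=\varphi_M(r/h)W$ lies in $Z_\cF$. Hence
\[
h^{2\tau}\langle E,\phi\rangle=h^{2\tau}L\phi=h^{\tau+1}\Big(\varphi^{(\tau-1)}(0)\int_\Sigma\vartheta|W|^2dS+O(h)\Big).
\]
On the other hand, (\ref{leading}) and (\ref{channelenergy}) give
\[
h^{2\tau}\langle E,\phi\rangle=h^\tau\int_\Sigma\int\varphi_M^{(\tau)}(r/h)\,W(\xi)\cdot\partial_r^\tau E\,dr\,dS+O(C_Mh^{\tau+2}).
\]
Replacing $\varphi_M^{(\tau)}$ by $\varphi^{(\tau)}$ costs at most $CM^{-1/2}h^{\tau+1}$. We fix $M$ large and apply (\ref{channelparts}). For small $h$ this yields
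\begin{equation}\label{flux}
\Big|\int_\Sigma W\cdot J\,dS\Big|\ge ch^{\tau+1},\qquad J(\xi):=\int_h^{2h}E(\xi,r)\,dr .
\end{equation}

\emph{Step 3: The flux reaches $\cB$.} If $W=\dd r$, then $E=\dd u$ for a scalar function $u$. This function is constant on each of the connected sets $\{r=h\}$ and $\{r=2h\}$. So $W\cdot J$, the difference of the two values, is constant on $\Sigma$.

In the remaining case, $E$ is divergence-free and vanishes on the boundary of the shell $\cG=\{h<r<2h\}$. Hence $\int_\cG\nabla p_2\cdot E\,dx=0$. Passing to normal coordinates,
\[
\Big|\int_\Sigma\nabla p_2\cdot J\,dS\Big|\le Ch\|E\|_{L_1(\cG)}\le Ch^{\tau+3/2}\|E\|_\cH\le Ch^{\tau+2}.
\]
On $\Sigma$, the field $W-\nabla p_2$ is supported in $\Sigma_0$.

In all cases, (\ref{flux}) thus implies $\int_{\Sigma_0}|J|\,dS\ge ch^{\tau+1}$. Since $E=0$ for $r\ge2h$, Taylor's formula gives $\int_{\Sigma_0}|J|\,dS\le Ch^{j+1/2}\|E\|_{j,\cB}$. This proves the theorem.
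\end{proof}

\subsection{The Predictive Mean on Grids}

The proof of Theorem \ref{thm:lower} gives no control of the mesh ratio. We now turn to the grids $X_h$ from (\ref{grid}), which are quasi-uniform for fixed $n$.

\begin{theorem}[Upper Bound on Grids]\label{thm:gridupper}
Let $n\in\N$ and let $\cB$ be an interior ball. There are $C,h_0>0$ such that, for $X=X_h$ with $h\le h_0$ and all admissible $v\in H^{2\tau+2}(\cD)^d$,
\[
\|v-m_N\|_{j,\cB}\le Ch^{\tau+1-j}\|v\|_{2\tau+2,\cD},\qquad j=0,\ldots,\tau .
\]
\end{theorem}

\begin{proof}
Constants may depend on $n$ and $\cB$. Let $\|v\|_{2\tau+2,\cD}=1$. Apply Proposition \ref{prop:duality} with $M=1$ and with $\phi$ from Lemma \ref{lem:bumps}. By Theorem \ref{thm:upper}, $\int_\cD(1-\zeta)|E|\,dx\le Ch^{\tau+1}$. We obtain $|\int f\cdot E\,dx|\le Ch^{\tau+1}\|f\|_\ell$ for all $f\in C_c^\infty(\cD)^d$, that is,
\begin{equation}\label{negative}
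\|E\|_{-\ell,\cD}\le Ch^{\tau+1}.
\end{equation}

We upgrade this by a local energy estimate. Let $\cB_r$, $r_0\le r\le r_1$, be concentric interior balls of radius $r$, with $\cB_{r_0}=\cB$ and $0<r_1-r_0\le1$. Put $\cA(r)=h+\|E\|_{\tau,\cB_r}$.

Let $r<r'$ with $\delta=r'-r\ge2h$. Below, $C_\delta$ denotes constants that grow at most like a fixed power of $1/\delta$. Put
\[
\Xi=h^{1/\ell}\cA(r')^{1-1/\ell},\qquad\text{so that}\quad h\le\Xi\le\cA(r').
\]
Interpolation between Sobolev norms, (\ref{sampling}) and (\ref{negative}) give
\[
\|E\|_{-1,\cB_{r'}}\le C\|E\|_{0,\cB_{r'}}^{1-1/\ell}\|E\|_{-\ell,\cB_{r'}}^{1/\ell}\le Ch^\tau\Xi .
\]
Also $\|E\|_{\tau-1,\cD}\le Ch$ by Theorem \ref{thm:upper}.

Write $E=\dd u$ on $\cB_{r'}$ as in (\ref{potential}). Take a standard cutoff $\eta\in C_c^\infty(\cB_{r+\delta/2})$ with $0\le\eta\le1$ and $\eta=1$ on $\cB_r$. The field $w=\dd(\eta u)-\eta E$ contains no derivatives of $u$. Hence $\|w\|_0+h^\tau\|w\|_\tau\le C_\delta h^\tau\Xi$.

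Let $\phi$ be the field of Lemma \ref{lem:bumps} for the values $w|X_h$. The Sobolev embedding on cubes gives $h^d\sum_{x\in X_h}|w(x)|^2\le C(\|w\|_0+h^\tau\|w\|_\tau)^2$, so $\|\phi\|_\tau\le C_\delta\Xi$. The field $z=\dd(\eta u)-\phi$ lies in $Z_{X_h}$, is supported in $\cB_{r'}$, and satisfies
\[
\|\nabla^\tau z-\eta\nabla^\tau E\|_0\le C_\delta\Xi,\qquad\|z\|_\tau\le C_\delta\cA(r').
\]

We have $\langle E,z\rangle=\langle V,z\rangle$. Apply (\ref{leading}) to both sides, and integrate by parts once on the right. This gives
\[
\Big|\int\nabla^\tau E:\nabla^\tau z\,dx\Big|\le C\|z\|_{\tau-1}\le Ch\|z\|_\tau .
\]
Altogether, $\cA(r)^2\le C_\delta\cA(r')\Xi$. By Young's inequality there is a fixed $\lambda\ge1$ with
\[
\cA(r)\le\tfrac12\cA(r')+C(r'-r)^{-\lambda}h .
\]
This also holds if $r'-r<2h$, because $\cA\le C$. The standard iteration lemma \cite[Lemma 6.1]{Giu} removes the first term on the right and yields $\cA(r_0)\le Ch$. Now apply (\ref{sampling}) on $\cB$.
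\end{proof}

Our last result shows that this order is exact for large $n$. The source of the error is a part of the boundary that cuts the grid planes $y\in h\Z$ at a small angle.

\begin{theorem}[Lower Bound on Grids]\label{thm:gridlower}
There are an admissible $v\in C^\infty(\overline\cD)^d$ and an $n_0\in\N$ with the following property. For every $n\ge n_0$ and every interior ball $\cB$, there are $c,h_0>0$ such that for $X=X_h$,
\[
\|v-m_N\|_{L_1(\cB)^d}\ge ch^{\tau+1},\qquad0<h\le h_0 .
\]
For given $n\ge n_0$ and $\cB$, the same bound holds for some admissible polynomial field.
\end{theorem}

\begin{proof}
The last statement follows from the first by Theorem \ref{thm:gridupper} and the density of polynomials.

We use four parameters: $\epsilon\in(0,1/2)$, a nonzero $\psi\in C_c^\infty(y_0,y_0+\delta_0)$, $M\ge1$ and $n$. They will be chosen in this order. Let $\Omega\subseteq\R^{d-1}$ be the support of $\psi\circ g$, and let $\theta=\max_\Omega|\nabla g|$. By convexity, $\nabla g$ vanishes exactly where $g=y_0$. Hence $\nabla g\ne0$ on $\Omega$, and we can make $\theta$ as small as we like by placing the support of $\psi$ close to $y_0$. We assume $\theta\le1$.

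For quantities depending on $h$, we write $I\approx I'$ if
\begin{equation}\label{approx}
\limsup_{h\to0}\frac{|I-I'|}{h^{\tau+1}}\le C\epsilon^{1/2}+C_\epsilon\theta+C_{\epsilon,\psi}M^{-1/2}+C_{\epsilon,\psi,M}\,n^{-1/2},
\end{equation}
with constants independent of $\cB$. We will construct a field $v$ depending only on $\psi$, and then, for all large $n$, an $f\in C_c^\infty(\cB)^d$ independent of $h$, such that
\begin{equation}\label{goal}
\int f\cdot E\,dx\approx-R^{(\tau)}(0)\,h^{\tau+1}.
\end{equation}
This proves the theorem. Indeed, $R^{(\tau)}(0)\ne0$ by Lemma \ref{lem:spline}, so we can choose $\epsilon,\psi,M,n_0$ to make the right-hand side of (\ref{approx}) less than $|R^{(\tau)}(0)|/2$ for all $n\ge n_0$.

\emph{Step 1: Choice of $v$ and $f$.} Write $\psi$ also for $\psi\circ g$, and define vector functions of $x'$ by
\begin{align*}
a&=\frac{\psi\,\partial_1g}{|\nabla g|^2}(\nabla g,0),& b&=-\frac{\psi\,\partial_1g}{|\nabla g|^2}\,e_d&&\text{(divergence-free case)},\\
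a&=\psi\,e_d,& b&=\frac{\psi}{|\nabla g|^2}(\nabla g,0)&&\text{(rotation-free case)}.
\end{align*}
Looking along the line in direction $e_1$ through a minimum of $g$, we see that $a\not\equiv0$. We normalise $\psi$ so that $\int|a|^2dx'=1$. We regard $a$ and $b$ as fields near $\partial\cD$ that are independent of $y$ near the cap and zero elsewhere.

Let $v$ be the field of Lemma \ref{lem:layer} for
\[
Lz=\int_\Omega a(x')\cdot(\partial_y^{\tau-1}z)(x',g(x'))\,dx' .
\]
The multiplicative trace inequality and (\ref{sampling}) give
\[
\|E\|_\cH^2=LE\le C\|E\|_{\tau-1,\cD}^{1/2}\|E\|_{\tau,\cD}^{1/2}\le Ch^{1/2}\|E\|_\cH .
\]
So, with $C$ independent of all four parameters,
\begin{equation}\label{gridenergy}
\|E\|_\cH\le Ch^{1/2},\qquad[E]_{\cD_h}\le Ch^{\tau+1/2}.
\end{equation}

Let $U_0=\psi(y)e_1$ in the divergence-free case and $U_0=\psi(y)e_d$ in the rotation-free case. This field is admissible. A Darcy field $U$ with exactly the free trace of $U_0$ would vanish on $\partial\cD$ outside the cap. On the cap, where $(\nabla g,-1)$ is normal, (\ref{Amatrix}) shows that it would satisfy
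\[
AU=\frac{\psi\,\partial_1g}{\alpha_0|\nabla g|^2+\alpha_1}(\nabla g,-1)\qquad\text{or}\qquad
AU=\frac{\psi}{\alpha_0|\nabla g|^2+\alpha_1}(\nabla g,|\nabla g|^2),
\]
respectively. By Lemma \ref{lem:runge} and (\ref{Amatrix}), we can therefore choose $f\in C_c^\infty(\cB)^d$ whose Darcy field satisfies
\begin{equation}\label{traces}
|U-a|+|AU-\kappa(a+b)|\le C_\psi n^{1-2\tau}\quad\text{on }\partial\cD .
\end{equation}

\emph{Step 2: The error is small on the grid planes.} Near the cap we use the variables
\[
s=g(x')/h,\qquad t=y/h .
\]
There, $\cD$ is given by $t>s$, and $\zeta=\chi((t-s)/M)$. We claim that
\begin{equation}\label{leak}
\cT:=h\sum_{l\in\Z}\int_{\{x'\in\Omega\,:\,0<l-s<2M\}}|E(x',lh)|\,dx'\le C_{\psi,M}\,n^{-1/2}h^{\tau+1}.
\end{equation}
For small $h$, the sections $\cD\cap\{y=lh\}$ that occur are convex and contain a $(d-1)$-dimensional ball whose radius depends only on $\psi$. So each point $x$ that occurs is within distance $C_\psi h/n$ of a point of $X_h$, where $E$ vanishes. For large $n$, both points lie in the cube $Q$ whose centre is nearest to $x$.

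The embedding $H^2\subseteq C^{0,1/2}$ now gives $|E(x)|\le C_\psi n^{-1/2}h^{-d/2}[E]_Q$. Only $O(Mh^{1-d})$ cubes occur, and each contributes at most $C_\psi n^{-1/2}h^{d/2}[E]_Q$ to $\cT$. The Cauchy--Schwarz inequality and (\ref{gridenergy}) prove (\ref{leak}).

\emph{Step 3: The test field.} Put
\begin{gather*}
R_\epsilon(t)=(1-\chi(-\epsilon t))R(t),\qquad
\vartheta(s)=\chi\big(1+(s+1)/\epsilon\big)-\chi(1+s/\epsilon),\\
\cR(s,t)=\sum_{k\in\Z}\vartheta(s-k)R_\epsilon(t-k).
\end{gather*}
For $s\in[k-1+\epsilon,k]$ we have $\cR(s,t)=R_\epsilon(t-k)$. For $s\in(k,k+\epsilon)$, it is a convex combination of $R_\epsilon(t-k)$ and $R_\epsilon(t-k-1)$.

By Lemma \ref{lem:spline}, $\|R_\epsilon^{(\tau+1)}-R^{(\tau+1)}\|_{L_2}^2\le C\epsilon$. Since $R_\infty$ is periodic, we also have $R^{(\tau+1)}-R^{(\tau+1)}(\cdot-1)\in L_2(\R)$ and $R_\epsilon-R_\epsilon(\cdot-1)\in H^{\tau+1}(\R)$. This gives the following properties.
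\begin{itemize}
\item[(i)] If $t\in\Z$ and $t>s$, then $\cR=\partial_s\cR=0$ and $\partial_t\cR=1$.
\item[(ii)] The derivatives of $\cR$ up to order $\tau+1$ are bounded by $C_\epsilon$. Those containing $\partial_s$ have $L_2(dt)$ norm at most $C_\epsilon$, uniformly in $s$.
\item[(iii)] $\int_0^1\int_\R|\partial_t^{\tau+1}\cR(s,t)-R^{(\tau+1)}(t-\lceil s\rceil)|^2\,dt\,ds\le C\epsilon$.
\item[(iv)] $|\int_0^1(\partial_t^\tau\cR)(s,s)\,ds-R^{(\tau)}(0)|\le C\epsilon$.
\end{itemize}
Since $\nabla g\ne0$ on $\Omega$, the image of the measure $|a|^2dx'$ under $g$ has an integrable density. By Fej\'er's lemma, every bounded $1$-periodic function $p$ therefore satisfies
\begin{equation}\label{fejer}
\int_\Omega p(g/h)\,|a|^2dx'\to\int_0^1p(s)\,ds\qquad(h\to0).
\end{equation}

Let $\Theta=h(1-\zeta)\cR(s,t)\,a$. It is supported where $x'\in\Omega$ and $-2/\epsilon-1\le t-s\le2M$. Define the admissible field
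\[
\phi_1=\partial_y\Theta-(\div\Theta)e_d\qquad\text{or}\qquad\phi_1=\nabla(\Theta\cdot e_d)
\]
in the divergence-free or rotation-free case, respectively. In both cases, $\phi_1-\partial_y\Theta$ is orthogonal to $a$ and consists of horizontal derivatives of $\Theta$.

By (i), $\phi_1=(1-\zeta)a$ on $X_h$. Let $\phi_2$ be the field of Lemma \ref{lem:bumps} for the values $(1-\zeta)U-\phi_1$. By (\ref{traces}), these are bounded by $C_\psi n^{1-2\tau}+o(1)$ as $h\to0$. Since $n^\tau n^{1-2\tau}\le n^{-1}$, that lemma gives $h^{2\tau}\langle\phi_2,V-E\rangle\approx0$.

We apply Proposition \ref{prop:duality} with $\phi=\phi_1+\phi_2$. With (\ref{gridenergy}) and (\ref{traces}), it gives
\begin{equation}\label{three}
\int f\cdot E\,dx\approx\int_\cD(1-\zeta)\kappa(a+b)\cdot E\,dx+h^{2\tau}\langle\phi_1,E\rangle-h^{2\tau}L\phi_1 .
\end{equation}
By (iv) and (\ref{fejer}),
\[
h^{2\tau}L\phi_1=h^{\tau+1}\int_\Omega(\partial_t^\tau\cR)(s,s)\,|a|^2dx'\approx R^{(\tau)}(0)\,h^{\tau+1}.
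\]
It remains to show that the first two terms on the right of (\ref{three}) cancel.

\emph{Step 4: The second term.} The entries of $h^\tau\nabla^\tau\phi_1$ are sums of derivatives of $h^\tau\Theta$ of order $\tau+1$. The purely vertical derivative occurs only as a summand of $h^\tau\partial_y^\tau\phi_1$. We expand these derivatives by the product and chain rules, and measure each term by $\limsup_{h\to0}h^{-1/2}\|\cdot\|_0$.
\begin{itemize}
\item Terms in which a derivative falls on $a$ or on $\nabla g$ carry a factor $h$ and contribute zero.
\item Of the others, those in which $\zeta$ is differentiated are bounded by $C_\epsilon|a|/M$ on a layer of thickness $Mh$. They contribute at most $C_\epsilon M^{-1/2}$.
\item Of the rest, those containing $\partial_s$ carry a factor $\nabla g$. By (ii) they contribute at most $C_\epsilon\theta$.
\item The only term left is $(1-\zeta)\partial_t^{\tau+1}\cR\,a$. By (iii) and (\ref{fejer}), replacing $\partial_t^{\tau+1}\cR$ by $R^{(\tau+1)}(t-\lceil s\rceil)$ costs at most $C\epsilon^{1/2}$.
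\end{itemize}
Moreover, $\|\phi_1\|_{\tau-1}=O(h^{3/2-\tau})$. Thus (\ref{leading}) and (\ref{gridenergy}) give
\begin{align*}
h^{2\tau}\langle\phi_1,E\rangle&\approx h^\tau\int_\cD R^{(\tau+1)}(t-\lceil s\rceil)\,(1-\zeta)\,a\cdot\partial_y^\tau E\,dx\\
&\approx h^\tau\int_\cD R^{(\tau+1)}(t-\lceil s\rceil)\,\partial_y^\tau\big((1-\zeta)\,a\cdot E\big)\,dx .
\end{align*}
The second step costs at most $CM^{-1}(Mh)^{1/2}[E]_\cD$.

We apply (\ref{parts}) on each vertical line. The point values contribute at most $C_\psi\cT$. Put $\Pi(s,t)=\kappa_{\lfloor t\rfloor-\lceil s\rceil}$, where $\kappa_k=0$ for $k<0$. Then (\ref{leak}) yields
\begin{equation}\label{second}
h^{2\tau}\langle\phi_1,E\rangle\approx-\int_\cD(1-\zeta)\,\Pi\,a\cdot E\,dx .
\end{equation}

\emph{Step 5: The first term.} Here we use the constraint on $E$. Let
\[
G(s,t)=\kappa\max\{t-s,0\}-\int_s^\infty\Pi(s',t)\,ds',\qquad\widetilde G=(1-\zeta)G .
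\]
The function $G$ vanishes for $t\le s$, and it is bounded because $\sum|\kappa_k-\kappa|<\infty$. It is Lipschitz on each strip $l<t<l+1$, where $\partial_tG=\kappa$ and $\partial_sG=\Pi-\kappa$ for $t>s$.

Let $b_d$ and $E_d$ denote the last components of $b$ and $E$. According to the case, we have
\[
\int\widetilde G\,b_d\div E\,dx=0\qquad\text{or}\qquad\int\widetilde G\,b\cdot(\partial_yE-\nabla E_d)\,dx=0 .
\]
We multiply by $-h$ and integrate by parts on each slab $lh<y<(l+1)h$. The terms on the grid planes are at most $C_\psi\cT$. The terms with derivatives of $b$ are $O(h^{\tau+2})$ by (\ref{gridenergy}). In the first case $b_d(\nabla g,0)=-a$, and in the second $(b\cdot(\nabla g,0))e_d=a$. So in both cases
\[
\int_\cD\big(\partial_t\widetilde G\,b-\partial_s\widetilde G\,a\big)\cdot E\,dx\approx0 .
\]
The terms with derivatives of $\zeta$ are at most $C_\psi M^{-1/2}h^{\tau+1}$. Hence
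\[
\int_\cD(1-\zeta)\kappa(a+b)\cdot E\,dx\approx\int_\cD(1-\zeta)\,\Pi\,a\cdot E\,dx .
\]
Together with (\ref{three}) and (\ref{second}), this proves (\ref{goal}).
\end{proof}

\begin{remark}
The order $\tau+1$ is typical. Fix $n\ge n_0$ and $\cB$. By Theorems \ref{thm:gridupper} and \ref{thm:gridlower}, the fields with $\|v-m_N\|_{0,\cB}=o(h^{\tau+1})$ form a proper closed subspace of the admissible fields in $H^{2\tau+2}(\cD)^d$. For every field outside this subspace, componentwise interpolation of the same data has a strictly higher order on $\cB$, by Proposition \ref{prop:scalar}.
\end{remark}

\begin{remark}
We have not proved the lower bound for small $n$, in particular not for the cubic grid $n=1$. For the worst case over all quasi-uniform families of sites, our results place the interior $L_2$ order between $\tau+1/2$ and $\tau+1$, but they do not determine it.
\end{remark}

\end{document}
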